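\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\bbW}{{\bf W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[Modes of kernel estimators of the semicircle law]{The number of modes of kernel estimators of the semicircle law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B20, 62G07; Secondary 60F05, 60G15}
\keywords{Wigner matrices, kernel estimator, critical bandwidth, domain of attraction of normal law}

\begin{abstract}
We count the modes of the Gaussian kernel estimator of the spectral density of a real $n\times n$ Wigner matrix in a fixed interval $(-a,a)$, $a<2$. The off-diagonal entries are i.i.d., centered and in the domain of attraction of the normal law, so their variance may be infinite. The critical bandwidth, at which spurious modes appear, is of order $n^{-1/3}$ and has a universal limit law. For bandwidths $n^{-1+\ep}\le h\ll n^{-1/3}$ we find the number of modes to first order. The main tool is a mesoscopic central limit theorem for the derivative of the estimator. If modes are counted on the whole line, and the diagonal entries are centered with finite variance, the same limit law holds if and only if $x^4P(|X_{12}|>x)\to0$.
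\end{abstract}

\maketitle

\section{Introduction}

Since Wigner's work in the 1950s, the semicircle law has been the basic example of a limiting spectral distribution. Zhou \cite{Z} proposed to estimate its density by smoothing the eigenvalues with a kernel. He also showed that the law persists for entries of infinite variance in the domain of attraction of the normal law. This paper studies the shape of his estimator under that assumption.

Let $X$ be a nondegenerate real random variable with $EX=0$ such that
$$l(x)=EX^2I(|X|\le x)$$
is slowly varying at infinity. Put $b_n=\sqrt{nEX^2}$ if the variance is finite. Otherwise take $b_n\to\infty$ with $nl(b_n)/b_n^2\to1$. We consider the symmetric matrix
\begin{equation}\label{wigner}
\bbW_n=b_n^{-1}(X_{ij})_{n\times n},
\end{equation}
where the $X_{ij}$, $i\le j$, are independent, those with $i<j$ are copies of $X$, and the $X_{ii}$ have an arbitrary common real distribution. By \cite[Theorem 2]{Z}, the empirical distribution $F^{\bbW_n}$ of the eigenvalues $\mu_1,\dots,\mu_n$ converges to the law $F$ with density
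$$f(x)=\frac1{2\pi}\sqrt{4-x^2}\,I(|x|\le2).$$

This density has one mode. How many modes does its kernel estimator have, and how much smoothing removes the false ones?

For independent observations the question is classical. Silverman \cite{S} introduced the critical bandwidth at which the estimator becomes unimodal. Under regularity conditions, Mammen, Marron and Fisher \cite{MMF} showed that it is of order $n^{-1/5}$ and computed the mean number of modes. Hall and York \cite{HY} studied its limit law when modes are counted in a fixed interval. See \cite{GRS} for recent work. We know of no corresponding result for eigenvalues.

The answer depends on the fluctuations of the spectrum on the scale of the bandwidth. He and Knowles \cite{HK}, extending \cite{LS} and earlier work, proved a central limit theorem on mesoscopic scales assuming slightly more than four moments. With $2+\ep$ moments, Aggarwal \cite{A} proved a local semicircle law and bulk universality, but the error in that law exceeds the fluctuations that matter here. Moreover, Benaych-Georges and Maltsev \cite{BM} showed that for tail index between $2$ and $4$ even the order of the global fluctuations depends on the tail.

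One might therefore expect the number of modes to depend on the tail too. We prove that inside the spectrum it does not, to first order and for the bandwidths specified below, even when the variance is infinite.

\section{Methodology and Main Results}

Let $K$ and $\Phi$ be the standard normal density and distribution function, and let $K_h(x)=h^{-1}K(x/h)$. With this kernel, the estimator of \cite{Z} is
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-\mu_i).$$
Fix $0<a<2$ and let $N_n(h)$ be the number of local maxima of $f_{n,h}$ in $(-a,a)$. For $k\ge1$ the $k$th critical bandwidth is
$$h_{n,k}=\sup\{h\in(0,1]:N_n(h)>k\},\qquad \sup\emptyset=0.$$

Let $Z$ be the smooth centered stationary Gaussian process with
\begin{equation}\label{cov}
EZ(0)Z(u)=\frac1{\pi^2}\int_0^\infty\lambda^3e^{-\lambda^2}\cos(\lambda u)\,d\lambda .
\end{equation}
Thus $EZ(0)^2=1/(2\pi^2)$ and $EZ'(0)^2=1/\pi^2$. For $\tau>0$, let $\mathcal N(\tau)$ be the number of downcrossings of zero by $Z(u)-\tau^3u/(4\pi)$, $u\in\mathbb R$.

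\begin{theorem}\label{t1}
Let $\bbW_n$ be as in \eqref{wigner}. For every $\tau>0$, $N_n(\tau n^{-1/3})$ converges in distribution to $\mathcal N(\tau)$, and
\begin{equation}\label{mean}
EN_n(\tau n^{-1/3})\to\Phi(y)+\frac{K(y)}y,\qquad y=\frac{\tau^3}4 .
\end{equation}
Moreover, for every $k\ge1$,
\begin{equation}\label{crit}
P(n^{1/3}h_{n,k}\le\tau)\to P(\mathcal N(\tau)\le k).
\end{equation}
The right side is a continuous distribution function on $(0,\infty)$.
\end{theorem}

The function of $y$ in \eqref{mean} comes from Rice's formula and also occurs in \cite{MMF}, at bandwidths of order $n^{-1/5}$. Below the critical order there is a law of large numbers.

\begin{theorem}\label{t2}
Let $\bbW_n$ be as in \eqref{wigner}. Suppose that $nh^3\to0$ and that $h\ge n^{-1+\ep}$ for some $\ep>0$. Then the ratio of $N_n(h)$ to
\begin{equation}\label{count}
\frac1{\sqrt2\,\pi h}\int_{-a}^a\exp\Big(-\frac{n^2h^4x^2}{4(4-x^2)}\Big)\,dx
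\end{equation}
tends to $1$ in $L^1$. The quantity \eqref{count} is asymptotic to $\sqrt{8/\pi}/(nh^3)$ if $nh^2\to\infty$, and to $\sqrt2\,a/(\pi h)$ if $nh^2\to0$.
\end{theorem}

Both theorems rest on the next one. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$, uniformly in the parameters involved.

\begin{theorem}\label{t3}
Let $\bbW_n$ be as in \eqref{wigner} and let $\ep>0$. There are $c>0$ and nonrandom probability densities $\rho_n$, converging to $f$ in $C^2$ on compact subsets of $(-2,2)$, such that
$$Z_n(x,h)=nh^2\,(f_{n,h}-K_h*\rho_n)'(x)$$
has the following properties. They hold uniformly for $n^{-1+\ep}\le h\le n^{-1/4-\ep}$ and for $x,x_1,\dots,x_L$ in a compact subset of $(-2,2)$.
\begin{itemize}
\item[(i)] $E|Z_n(x,h)|^p=O(1)$ for every $p\ge1$.
\item[(ii)] For fixed $L$ and all $\Psi\in C^4_b(\mathbb R^L)$,
$$E\Psi\big((Z_n(x_k,h))_{k\le L}\big)=E\Psi\big((Z(x_k/h))_{k\le L}\big)+O(n^{-c}\|\Psi\|_{C^4}).$$
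\item[(iii)] With overwhelming probability,
$$\max_{1\le k\le\log^2n}|nh^2f'_{n,h}(x+kh)|>1.$$
\end{itemize}
\end{theorem}

The limit in (ii) is the one given by \cite{HK} under $4+\ep$ moments. It survives without a second moment because the large entries alter the spectral density only by a smooth function. This is proved in Step 2 of the proof of Theorem \ref{t3}, which is the main new estimate. The weight $1/\Im G_{11}$ used there is in the spirit of the work of Froese, Hasler and Spitzer \cite{FHS} on trees. We also use the method of characteristics of Huang and Landon \cite{HL}, and the replacement method of \cite{TV,EYY} in a self-improving form, as in \cite{KY,ALY}. Extracting a Gaussian component from the small entries is an idea from \cite{A,ALY}.

Our last result concerns Silverman's original statistic $h^*_{n,k}$, the supremum of all $h>0$ for which $f_{n,h}$ has more than $k$ modes on the whole line. Here the tail does matter.

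\begin{theorem}\label{t4}
Let $\bbW_n$ be as in \eqref{wigner}, with $EX_{11}=0$ and $EX_{11}^2<\infty$. If $x^4P(|X|>x)\to0$ as $x\to\infty$, then \eqref{crit} holds with $h^*_{n,k}$ in place of $h_{n,k}$. Otherwise $n^{1/3}h^*_{n,1}$ is not tight.
\end{theorem}

\section{Numerical Illustration}

The numbers in this section are values of the limit formulas, not simulation results.

The simulations in \cite{Z} use the Gaussian kernel with $h=n^{-2/5}$. By Theorem \ref{t2}, this bandwidth produces about $\sqrt{8/\pi}\,n^{1/5}$ modes in $(-a,a)$. This expression equals $6.1$ at $n=800$, the larger size considered there, and it tends to infinity.

For $h=\tau n^{-1/3}$, formula \eqref{mean} gives the following values.
$$
\begin{array}{c|cccc}
\tau&0.5&1&1.5&2\\ \hline
E\mathcal N(\tau)&13.27&2.145&1.132&1.004
\end{array}
$$
Since $P(\mathcal N(\tau)>1)\le E\mathcal N(\tau)-1$, the choice $h=2n^{-1/3}$ makes the limiting probability of a second mode in $(-a,a)$ less than $0.005$.

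\section{Proof of Theorems}

We first deduce Theorems \ref{t1} and \ref{t2} from Theorem \ref{t3}. Positive constants $c,C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\step{Proof of Theorem \ref{t1}.}

\step{Step 1. Modes in a cell of length $h$.}
In this step we assume only that $n^{-1+\ep}\le h\le Cn^{-1/3}$. We apply Theorem \ref{t3} with a smaller $\ep$. Put $\theta(x)=nh^2(K_h*\rho_n)'(x)$. On compact subsets of $(-2,2)$ we have $\theta/(nh^2)\to f'$ in $C^1$, and $f''\le f''(0)=-1/(4\pi)$. So $\theta$ has a zero $x_0\to0$, and
\begin{equation}\label{drift}
\theta(x_0+v)=(1+o(1))\,nh^2f'(v)
\end{equation}
locally uniformly in $v\in(-2,2)$.

Let $x_j=x_0+jh$ and $\theta_j=\theta(x_j)$. We consider the cells $[x_j,x_{j+1})$ that meet $(-a,a)$; for these, $|\theta_j|\ge cnh^3|j|$. The number $\nu_j$ of modes in the $j$th cell is the number of downcrossings of zero in $[0,1)$ by
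$$Y_j(u)=nh^2f'_{n,h}(x_j+hu)=\theta(x_j+hu)+Z_n(x_j+hu,h).$$
Both terms are entire in $u$, and the semigroup property of $K$ gives
$$Z_n(x_j+hu,h)=4\int K_{\sqrt3/2}(u-v)\,Z_n(x_j+hv,h/2)\,dv .$$
Use (i) for $|v|\le\log n$ and the trivial bound $|Z_n|\le n$ elsewhere. It follows that the supremum of $|Z_n(x_j+hu,h)|$ over a fixed complex disc has bounded moments of all orders. By (ii), these processes converge in distribution to $Z$ in $C^1$ on compact intervals. Two of them are asymptotically independent if $|j-j'|\to\infty$, because \eqref{cov} vanishes at infinity.

The same semigroup identity shows that the $u$-derivative of $\theta(x_j+hu)$ is $O(nh^3)$ on discs. Hence $S_j=\sup_{u\in\mathbb C,|u|\le2}|Y_j'(u)|$ has bounded moments. We claim that
\begin{equation}\label{cell}
\|\nu_j\|_4\le C(1+|\theta_j|)^{-2}.
\end{equation}

If $\nu_j\ge1$, then $Y_j$ has a zero in $[0,1]$, so $|\theta_j|\le|Z_n(x_j,h)|+S_j$. Thus $P(\nu_j\ge1)\le C_p(1+|\theta_j|)^{-p}$ for every $p$. By the Cauchy--Schwarz inequality it remains to bound $E\nu_j^8$.

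On the same event $|Y_j|\le3S_j$ for $|u|\le2$, and Jensen's formula gives $2^{\nu_j}\le3S_j/|Y_j(0)|$. Applying (ii) to a bump function gives $P(|Y_j(0)|\le v)\le Cv+Cn^{-c}$ for all $v>0$. Therefore
\begin{equation}\label{tail}
P(\nu_j\ge k)\le C2^{-k/2}+Cn^{-c},\qquad k\ge1 .
\end{equation}
For large $k$ we use (iii). With overwhelming probability there is $u_0\in[1,\log^2n]$ with $|Y_j(u_0)|>1$. Since $|Y_j(u)|\le Cne^{(\Im u)^2}$, Jensen's formula on the disc of radius $2\log^2n$ about $u_0$ then gives $\nu_j\le C\log^4n$. Finally, $\nu_j\le2n$ always, because a nonzero sum of $n$ real exponentials with linear coefficients has fewer than $2n$ real zeros. With \eqref{tail}, these two facts bound $E\nu_j^8$ and prove \eqref{cell}.

\step{Step 2. A fixed bandwidth.}
Let $h=\tau n^{-1/3}$ and $\kappa=\tau^3/(4\pi)$. Then $Y_0(u)$ converges in distribution to $Z(u)-\kappa u$, locally in $C^1$. Almost surely $Z(u)=o(|u|)$, and by Bulinskaya's lemma \cite{AW} all zeros of $Z(u)-\kappa u$ are simple. By \eqref{cell}, the cells with $|j|>R$ contain at most $C/R$ modes in expectation, and each $\nu_j$ is uniformly integrable. So $N_n(h)$ converges to $\mathcal N(\tau)$ in distribution, and the means converge. Since $Z(u)$ and $Z'(u)$ are independent, Rice's formula \cite{AW} gives
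$$E\mathcal N(\tau)=\kappa^{-1}E(\kappa-Z'(0))^+=\Phi(\pi\kappa)+\frac{K(\pi\kappa)}{\pi\kappa}.$$
This is \eqref{mean}.

Simplicity of the zeros also shows that $P(\mathcal N(\tau)\le k)$ is continuous in $\tau$. Almost surely $\mathcal N(\tau)=1$ for large $\tau$. Also $\mathcal N(\tau)\to\infty$ as $\tau\to0$, since the ergodic process $Z$ changes sign infinitely often.

\step{Step 3. Monotonicity in the bandwidth.}
Keep $h=\tau n^{-1/3}$ and put $e=f_{n,h}-f$. Then $e\to0$ weakly, in probability. The moment bounds of Step 1, applied with a larger $a$, and a union bound over cells show that $e'\to0$ in probability, uniformly near $\pm a$. Let $\chi$ be a smooth cutoff supported near $a$ and equal to $1$ in a neighbourhood of $a$. Then
\begin{align*}
(K_r*e)'(a)={}&\int K_r(a-v)\chi(v)e'(v)\,dv\\
&-\int\partial_v\big[K_r(a-v)(1-\chi(v))\big]e(v)\,dv .
\end{align*}
The test functions in the last integral are bounded and Lipschitz uniformly in $r\in(0,1]$. So the left side tends to zero in probability, uniformly in $r$. On the other hand,
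$$(K_r*f)'(a)=\int_0^2f'(v)\big(K_r(a-v)-K_r(a+v)\big)\,dv\le-c .$$
The point $-a$ is treated in the same way. Hence, with probability tending to one, $f'_{n,g}(-a)>0>f'_{n,g}(a)$ for all $g\in[h,1]$.

The function $f'_{n,g}$ solves the heat equation with time $g^2$. By Sturm's theorem (see \cite{An}), the number of sign changes of a solution in an interval cannot increase while the solution is nonzero at the endpoints. So on this event $N_n$ is nonincreasing on $[h,1]$. As $\{g:N_n(g)>k\}$ is open, $h_{n,k}\le h$ is then equivalent to $N_n(h)\le k$. Step 2 now gives \eqref{crit}. \qed

\step{Proof of Theorem \ref{t2}.}
We use Step 1 above. By Rice's formula, the mean number of downcrossings of zero by $v+Z$ in $[0,1)$ is
$$\Lambda(v)=(\sqrt2\,\pi)^{-1}e^{-\pi^2v^2}.$$
Put $\ell_n=\min\{h^{-1},(nh^3)^{-1}\}\to\infty$. The quantity \eqref{count} equals $h^{-1}\int_{-a}^a\Lambda(nh^2f'(x))\,dx$ and is of exact order $\ell_n$.

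Fix $R\ge1$. Since $nh^3\to0$, the process $Y_j$ converges to $v+Z$ along any sequence of cells with $\theta_j\to v$. By \eqref{cell} and Bulinskaya's lemma, $E\nu_j-\Lambda(\theta_j)\to0$ uniformly over the cells with $|\theta_j|\le R$. For such cells, $\operatorname{Cov}(\nu_j,\nu_{j'})$ is bounded, and it tends to zero as $n$ and $|j-j'|$ tend to infinity. There are $O(R\ell_n)$ of them. The remaining cells satisfy
$$\sum_{|\theta_j|>R}\big(E\nu_j+\Lambda(\theta_j)\big)\le CR^{-1/2}\sum_j(1+|\theta_j|)^{-3/2}\le CR^{-1/2}\ell_n .$$
The two boundary cells contribute $O(1)$. Letting $R\to\infty$, we get
$$E\Big|N_n(h)-\sum_j\Lambda(\theta_j)\Big|=o(\ell_n).$$
As $\theta$ is monotone, the sum equals $h^{-1}\int_{-a}^a\Lambda(\theta(x))\,dx+O(1)$. By \eqref{drift} this is asymptotic to \eqref{count}. The two special cases follow by dominated convergence. \qed

\step{Proof of Theorem \ref{t3}.}
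We may assume $\ep\le10^{-3}$. Put
$$t=n^{-\ep/4},\qquad\delta=\ep/120 .$$
Write $z=x+i\eta$ and let $m$ be the Stieltjes transform of $F$, so that $m^2+zm+1=0$. A statement holds \emph{in the bulk} if it holds uniformly for $x$ in any compact subset of $(-2,2)$. In the bulk, for $0\le\eta\le1$, we have $\Im m\ge c$ and $|1-m^2|\ge c$, and the derivatives of $m$ are bounded. A superscript $(r)$ denotes an $r$th derivative.

If a probability measure $\mu$ has Stieltjes transform $m_\mu$, Cauchy's formula gives
\begin{equation}\label{cauchy}
\begin{split}
nh^2(K_h*\mu)'(x)&=-\frac{nh}\pi\Im\int K'(u+i)\,m_\mu(x+hu+ih)\,du\\
&=\frac{nh^2}\pi\Im\int K(u+i)\,m_\mu'(x+hu+ih)\,du .
\end{split}
\end{equation}
The range $|u|>\log n$ contributes $O(n^{-D})$ for every $D$, and we discard it without comment.

\step{Step 1. Inserting a Gaussian component.}
Choose $R$ so that $P(|X|\le R)\ge3/4$ and the conditional law $\alpha$ of $X$ given $|X|\le R$ has variance $\sigma^2>0$. Let $\beta$ be a two-point law with variance $\sigma^2/2$ and the same first and third moments as $\alpha$. Since $c\le b_n^2/n\le n^{o(1)}$, the number $q=2tb_n^2/(n\sigma^2)$ tends to zero. Let $X^0$ have the law of $X$ plus $q(\beta-\alpha)$, and put $\xi=X^0/b_n$. Then $E\xi=0$. Standard properties of slowly varying functions give
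\begin{gather}
nE|\xi|I(|\xi|>1)\to0,\qquad nE\xi^2I(|\xi|\le1)\to1,\label{f1}\\
nE\xi^4I(|\xi|\le1)\to0,\qquad E|\xi|^{3/2}\le Cn^{-3/4},\label{f2}\\
nE\min(1,\lambda\xi^2)\ge c\lambda\frac{l(b_n/\sqrt\lambda)}{l(b_n)}\ge c\sqrt\lambda\qquad(1\le\lambda\le\sqrt n).\label{f3}
\end{gather}
The last inequality is Potter's bound.

Define $\bbW^0$ as in \eqref{wigner} with $X^0$ in place of $X$. Let $\bbW^s=\bbW^0+n^{-1/2}B_s$, where $B$ is an independent symmetric matrix Brownian motion with $EB_{s,ij}^2=(1+I(i=j))s$. For $\phi\in C_b^4$, Taylor's formula gives
\begin{align*}
E\phi(\bbW^t_{12})-E\phi(\xi)&=\frac t{2n}E\phi''(\xi)+O(tn^{-2}\sup|\phi^{(4)}|),\\
E\phi(\xi)-E\phi(X/b_n)&=-\frac t{2n}\phi''(0)+O(tn^{-2}\sup|\phi^{(4)}|).
\end{align*}
Since $E\xi=0$ and $E\min(|\xi|,\xi^2)\le C/n$, adding these yields
\begin{equation}\label{swap}
|E\phi(\bbW^t_{12})-E\phi(X/b_n)|\le Ctn^{-2}\big(\sup|\phi'''|+\sup|\phi^{(4)}|\big).
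\end{equation}
For a diagonal entry the corresponding bound is $tn^{-1}\sup|\phi''|$.

\step{Step 2. Smoothness of the mean spectral density.}
Let $m_s(z)=n^{-1}\tr(\bbW^s-z)^{-1}$. We prove that in the bulk
\begin{equation}\label{smooth}
Em_0^{(r)}(z)-m^{(r)}(z)\to0,\qquad t^2\le\eta\le1,\quad r=0,1,2 .
\end{equation}

Let $G$ be the resolvent of the $N\times N$ corner of $\bbW^0$, where $n-4\log n\le N\le n$, and put $g=G_{11}$. Let $\widehat G$ be the resolvent with the first row and column removed. Write $g_j=\widehat G_{jj}$ and $\xi_j=\bbW^0_{1j}$. Schur's formula reads
$$U:=-\frac1g=z-\bbW^0_{11}+\sum_j\xi_j^2g_j+Q,\qquad Q=\sum_{j\ne k}\xi_j\xi_k\widehat G_{jk}.$$
The spectral theorem gives
\begin{equation}\label{apriori}
|g^{(r)}|\le r!\,\eta^{-r}\Im g,\qquad|U^{(r)}|\le r!\,\eta^{-r}\Im U\qquad(r\ge1).
\end{equation}
We have $\sum_j|G_{jj}-g_j|\le1/\eta$, and removing a row changes $\tr G^{(r)}$ by $O(\eta^{-r-1})$. So $E|g-m|$, $E|g-m|^2$ and $e_r:=Eg^{(r)}$, $r\le3$, vary by $o(1)$ as $N$ varies. By Azuma's inequality, $n^{-1}\sum|g_j-m|$ and $n^{-1}\sum g_j^{(r)}$ are within $n^{-1/3}$ of their means with overwhelming probability.

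Apply the von Bahr--Esseen inequality for martingales twice, and use \eqref{f2}. For $r\le3$ this gives
$$E|Q^{(r)}|^{3/2}\le Cn^{-3/2}E\sum_{j,k}|\widehat G^{(r)}_{jk}|^{3/2}\le Cn^{-1/4}\eta^{-6}.$$
Thus $\max_{r\le3}|Q^{(r)}|\le n^{-1/12}$ outside an event of probability $O(n^{-1/8}\eta^{-6})$. Introduce the weight
$$\omega=1+1/\Im g .$$
By \eqref{apriori}, the variables in \eqref{g2} and \eqref{key} below are always $O(\eta^{-6})$. The exceptional events therefore contribute $O(n^{-1/48}\eta^{-7})=o(1)$ to their norms, and we ignore them. With $V=\eta+\sum\xi_j^2\Im g_j$ we then have $\Im U\ge V/2$, so
\begin{equation}\label{weight}
\omega|g|^2=|g|^2+1/\Im U\le4V^{-1}(1+V^{-1}).
\end{equation}

\emph{Convergence of $g$.} Suppose that $E|g-m|\le\Im m/40$ at $z$ for $N=n$. With overwhelming probability, at most $n/10$ indices then have $\Im g_j<\Im m/2$. Split the indices into two halves, and let $V_1,V_2\le V$ be defined like $V$ with the sum restricted to one half. For a set $J$ of at least $n/5$ indices, \eqref{f3} gives
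$$P\Big(\sum_{j\in J}\xi_j^2\le v\Big)\le e\,\big(Ee^{-\xi^2/v}\big)^{|J|}\le e^{1-c/\sqrt v},\qquad n^{-1/2}\le v\le1 .$$
So, conditionally on $\widehat G$, both $V_1$ and $V_2$ have bounded negative moments of all orders. In particular
\begin{equation}\label{g2}
\|\omega g^2\|_6\le C .
\end{equation}
Now $E|g_j|^2\le C$. By \eqref{f1}, \eqref{f2} and Chebyshev's inequality, $U-z-e_0\to0$ in probability. Hence $g+1/(z+e_0)\to0$ in $L^2$, and $e_0^2+ze_0+1\to0$. The root $1/m$ of this quadratic has imaginary part at most $-c$, so $e_0-m\to0$ and $\|g-m\|_2\to0$.

These conclusions are uniform in $z$. At $\eta=1$ they need no supposition, since $V_1,V_2\ge1$. By continuity in $\eta$, the supposition and its conclusions hold for all $\eta\in[t^2,1]$.

\emph{Bounds on derivatives.} For $r=1,2,3$ let $p=6/r$ and $A_r(N)=\|\omega g^{(r)}\|_p$. We claim that
\begin{equation}\label{key}
\big\|\omega g^2\big(U^{(r)}-I(r=1)-e_r\big)\big\|_p\le o(1)\big(1+A_r(N-1)\big).
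\end{equation}
With $\sigma_n^2=E\xi^2I(|\xi|\le1)$, the inner bracket is
\begin{multline*}
Q^{(r)}+\Big(\sigma_n^2\sum_jg_j^{(r)}-e_r\Big)+\sum_j\big(\xi_j^2I(|\xi_j|\le1)-\sigma_n^2\big)g_j^{(r)}\\
+\sum_j\xi_j^2I(|\xi_j|>1)g_j^{(r)} .
\end{multline*}
The first two terms are $o(1+|e_r|)$, and $|e_r|\le A_r(N-1)+o(1)$. Split the third term into the two halves. For each half, bound \eqref{weight} using the $V_i$ of the other half, which is conditionally independent of it. Rosenthal's inequality and \eqref{f2} then bound the conditional $p$th moment of the product by $o(1/n)\sum|g_j^{(r)}|^p$.

The modulus of the fourth term is at most
$$V\max_{j:|\xi_j|>1}|g_j^{(r)}|/\Im g_j .$$
The factor $V$ cancels against \eqref{weight}, so the sizes of the large entries drop out. Bound the $p$th power of the maximum by a sum, and bound the remaining factor $1+V^{-1}$ using the half that does not contain $j$. The conditional $p$th moment is then at most $CP(|\xi|>1)\sum|g_j^{(r)}/\Im g_j|^p$. As $P(|\xi|>1)=o(1/n)$, taking expectations proves \eqref{key}.

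Differentiating $U=-1/g$ gives $g^{(r)}=g^2U^{(r)}+R_r$, where
$$R_1=0,\qquad R_2=2(g')^2/g,\qquad R_3=6g'g''/g-6(g')^3/g^2 .$$
Since $1/|g|\le\omega$, H\"older's inequality gives $\|\omega R_2\|_3\le2A_1^2$ and $\|\omega R_3\|_2\le6A_1A_2+6A_1^3$. Take expectations in the identity for $g^{(r)}$, and use \eqref{key} and $|1-Eg^2|\ge c$. We obtain
$$|e_r|\le C(1+\|\omega R_r\|_p)+o(1)A_r(N-1).$$
Inserting this in the same identity and using \eqref{g2},
$$A_r(N)\le C(1+\|\omega R_r\|_p)+\tfrac12A_r(N-1).$$
By \eqref{apriori}, $A_r\le C\eta^{-4}$. Iterating $\lceil\log n\rceil$ times, successively for $r=1,2,3$, shows that $A_r(n)\le C$. So $Em_0-m$ tends to zero and has a bounded third derivative. Interpolation along horizontal lines gives \eqref{smooth}.

\step{Step 3. The densities $\rho_n$.}
By Azuma's inequality and a grid argument, with overwhelming probability
\begin{equation}\label{conc}
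|m_0^{(r)}-Em_0^{(r)}|\le n^{-1/2}\eta^{-r-1}\log n\qquad(|x|\le2,\ t^2\le\eta\le1,\ r\le2).
\end{equation}
In this step and the next we condition on such a $\bbW^0$.

Let $\widetilde m_s$ be the Stieltjes transform of the free convolution of $F^{\bbW^0}$ with the semicircle law of variance $s$. Then $\widetilde m_s(z)=m_0(w)$, where $w$ is the unique solution of $w=z+sm_0(w)$ in the upper half-plane \cite{B}. Let $z$ be in the bulk, with $0\le\eta\le1/2$, $s\le t$ and $\eta+s\ge ct$. By \eqref{smooth} and \eqref{conc}, the map $w\mapsto z+sm_0(w)$ is a contraction of the disc $|w-z-sm(z)|\le s\,\Im m(z)/2$. On this disc $\Im w$ is at least a constant times $t$. Moreover,
$$\widetilde m_s'(z)=\frac{m_0'(w)}{1-sm_0'(w)},\qquad\widetilde m_s''(z)=\frac{m_0''(w)}{(1-sm_0'(w))^3}.$$
Hence $\widetilde m_s^{(r)}(z)-m^{(r)}(z)\to0$ for $r\le2$.

Let $\rho_n$ be the density of the free convolution of $EF^{\bbW^0}$ with the semicircle law of variance $t$, and let $\overline m$ be its Stieltjes transform. The same argument applies to $\overline m$, down to $\eta=0$. So $\rho_n\to f$ in $C^2$ on compact subsets of $(-2,2)$. Comparing the two fixed points by \eqref{conc} gives $|\widetilde m_t'-\overline m'|\le n^{-1/2}t^{-3}$. Since $h\le n^{-1/4-\ep}$,
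\begin{equation}\label{centre}
nh^2|\widetilde m_t'-\overline m'|\le t
\end{equation}
in the bulk for $\eta\le1/2$.

\step{Step 4. Gaussian approximation for $\bbW^t$.}
Let $G_s$ be the resolvent of $\bbW^s$. For $w$ in the bulk with $t^2\le\Im w\le1$, put
$$z_s=w-sm_0(w),\qquad\eta_s=\Im z_s,\qquad\Delta_s=m_s(z_s)-m_0(w).$$
We consider times $s\le t$ with $\eta_s\ge n^{-1+\ep/2}$. By It\^o's formula,
\begin{equation}\label{ito}
d\Delta_s=dM_s+\Big(\Delta_sm_s'(z_s)+\frac{m_s''(z_s)}{2n}\Big)ds,\qquad\Delta_0=0,
\end{equation}
where $dM_s=-n^{-3/2}\tr(G_s(z_s)^2dB_s)$.

Stop when $|\Delta_s|$ reaches $n^\delta/(n\eta_s)$. Until then $\Im m_s(z_s)\le C$, so $\langle M,\overline M\rangle_s\le C(n\eta_s)^{-2}$. The exponential martingale inequality, applied on dyadic ranges of $\eta_s$, gives $|M_s|\le n^{\delta/2}/(n\eta_s)$ for all such $s$, with overwhelming probability. The last term of \eqref{ito} integrates to $O(1/(n\eta_s))$. Also $|m_s'(z_s)|\le(-\dot\eta_s+|\Delta_s|)/\eta_s$, and the integral of this over $[r,s]$ is at most $\log(\eta_r/\eta_s)+o(1)$. Gronwall's inequality now gives $|\Delta_s|\le Cn^{\delta/2}\log n/(n\eta_s)$, so the process is never stopped. A fine grid makes this simultaneous in $w$. Thus, with overwhelming probability,
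\begin{equation}\label{local}
|m_s(z)-\widetilde m_s(z)|\le\frac{n^\delta}{n\eta}
\end{equation}
for all $s,z$ as in Step 3 with $\eta\ge2n^{-1+\ep/2}$.

For $z$ in the bulk with $\Im z=h$, choose $w$ so that $z_t=z$, and call the martingale $M(z)$. Then $\eta_s\asymp h+t-s\le Ct$. At heights $\eta\asymp h+t-s$, the bound on $\widetilde m_s'$, \eqref{local} and Cauchy's estimates give
\begin{equation}\label{der}
|m_s-\widetilde m_s|\le t,\qquad|m_s^{(r)}|\le Ct\eta^{-r}\quad(r=1,2,3).
\end{equation}
Inserting \eqref{local} and \eqref{der} in \eqref{ito},
\begin{equation}\label{mart}
nh\,(m_t(z)-\widetilde m_t(z))=nh\,M_t(z)+O(n^\delta t).
\end{equation}

Let $\zeta$ be a second such point. Then $n^2d\langle M(z),M(\zeta)\rangle_s=2\Gamma_s(z_s,\zeta_s)\,ds$, where
\begin{align*}
\Gamma_s(u,v)&=\frac1n\tr G_s(u)^2G_s(v)^2\\
&=\frac{m_s'(u)+m_s'(v)}{(u-v)^2}-2\,\frac{m_s(u)-m_s(v)}{(u-v)^3}.
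\end{align*}
For $u,v$ in the upper half-plane this equals $\int_0^1\lambda(1-\lambda)m_s'''(\lambda u+(1-\lambda)v)\,d\lambda$. So $\Gamma_s(z_s,\zeta_s)=O(t\eta_s^{-3})$. With $d_s=z_s-\overline\zeta_s$, \eqref{der} also gives $\Gamma_s(z_s,\overline\zeta_s)=2\dot d_s/d_s^3+O(t\eta_s^{-3})$. Integrate, using $|d_0|\ge ct$ and $h^2\le t^3$:
\begin{align*}
n^2\langle M(z),M(\zeta)\rangle_t&=O(th^{-2}),\\
n^2\langle M(z),\overline{M(\zeta)}\rangle_t&=-2(z-\overline\zeta)^{-2}+O(th^{-2}).
\end{align*}

Now take $L\le\log^2n$ points $x_k$ in the bulk. Let ${\bf M}$ be the martingale in $\mathbb R^L$ with coordinates
$$-\frac{nh}\pi\Im\int_{|u|\le\log n}K'(u+i)\,M(x_k+hu+ih)\,du .$$
By \eqref{cauchy}, \eqref{centre} and \eqref{mart}, the statistic $Z_n(x_k,h)$ computed from $\bbW^t$ is within $O(n^\delta t)$ of the $k$th coordinate of ${\bf M}_t$. Note that
\begin{gather*}
-(z-\overline\zeta)^{-2}=\int_0^\infty\lambda e^{i\lambda(z-\overline\zeta)}\,d\lambda,\\
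\int K'(u+i)e^{i\lambda(u+i)}\,du=-i\lambda e^{-\lambda^2/2}.
\end{gather*}
So the entries of $\langle{\bf M}\rangle_t$ are within $O(t)$ of those of the covariance matrix $\Sigma$ of $(Z(x_k/h))_{k\le L}$.

Stop ${\bf M}$ at time $t$, or earlier if $\Sigma+t^{1/2}I-\langle{\bf M}\rangle_s$ becomes singular. With overwhelming probability there is no early stop. Add to the stopped value a conditionally independent centered Gaussian vector with this covariance matrix. The exponential martingale shows that the sum has exactly the law $N(0,\Sigma+t^{1/2}I)$. Hence there is a coupling under which, for the matrix $\bbW^t$ and with overwhelming probability,
\begin{equation}\label{couple}
\max_{k\le L}|Z_n(x_k,h)-Z(x_k/h)|\le t^{1/5}.
\end{equation}

\step{Step 5. Comparison.}
Call a symmetric matrix $H$ a \emph{hybrid} if its entries on and above the diagonal are independent, and each is distributed as the corresponding entry of either $\bbW_n$ or $\bbW^t$. Let $H^{ij,y}$ be $H$ with the entries $(i,j)$ and $(j,i)$ set to $y$. Replace entries one at a time and use \eqref{swap}. For every hybrid $H_0$ and every bounded smooth function $\Xi$,
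\begin{equation}\label{lind}
|E\,\Xi(H_0)-E\,\Xi(\bbW^t)|\le Ct\max_{H,i,j}E\max_{2\le r\le4}\sup_y|\partial_y^r\Xi(H^{ij,y})| .
\end{equation}

Call a real statistic $T(H)=\tr\psi(H)+\text{const}$ \emph{regular} if it has the following properties. The total variation of $\psi$ is at most a constant $A$. The statistic and its first four derivatives in each entry are always $O(n^C)$. For every hybrid and all $i,j$, with overwhelming probability,
$$\sup_y|\partial_y^rT(H^{ij,y})|\le n^{3r\delta},\qquad1\le r\le4 .$$
By interlacing, $|T(H^{ij,y})-T(H)|\le2A$ for all $y$.

Let ${\bf T}$ be a vector of $L\le\log^2n$ regular statistics. Since $tL^4n^{12\delta}=o(t^{1/2})$, \eqref{lind} has three consequences for every hybrid $H$.

(a) $|E\Psi({\bf T}(H))-E\Psi({\bf T}(\bbW^t))|\le Ct^{1/2}\|\Psi\|_{C^4}$.

(b) For integer $p$ and large $n$, $ET(H)^{2p}\le2ET(\bbW^t)^{2p}+1$. Indeed, for $\Xi=T^{2p}$ the right side of \eqref{lind} is $o(1)(1+\max_HET(H)^{2p})$.

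(c) Let $b\ge0$ depend on $n$. Suppose that $|{\bf T}(\bbW^t)|_\infty>b+b'$ with overwhelming probability for every constant $b'$. Then $|{\bf T}(H)|_\infty>b$ with overwhelming probability.

To prove (c), let $P(b)=\max_HP(|{\bf T}(H)|_\infty\le b)$. Take $\Xi=\prod_k\chi(T_k)$, where $\chi$ is a smooth cutoff equal to $1$ on $[-b,b]$ and to $0$ outside $[-b-1,b+1]$. The derivatives in \eqref{lind} vanish unless $|{\bf T}(H)|_\infty\le b+1+2A$. So for every $D$,
$$P(b)\le O(n^{-D})+t^{1/2}P(b+1+2A).$$
Iterating a bounded number of times proves (c).

\step{Step 6. Regularity, and end of the proof.}
Let $S=\{i,j\}$, and let $G_{SS}(z)$ be the corresponding block of the resolvent of $H^{ij,y}$. We claim that in the bulk, for $n^{-1+\ep}\le\eta\le1/2$ and every hybrid,
\begin{equation}\label{block}
\sup_y\|G_{SS}(z)\|\le n^{2\delta}\quad\text{with overwhelming probability}.
\end{equation}
This is trivial for $\eta\ge n^{-\delta}$. We assume it at $z=x+i\eta$ and deduce it at $x+i\eta'$ for $n^{-\delta}\eta\le\eta'\le\eta$. At most $1/\delta$ such steps are needed.

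Ward's identity gives $\eta\|(G^2)_{SS}\|\le\|G_{SS}\|$, and hence
\begin{equation}\label{ward}
|\partial_y^r\,\eta\tr G(z)|\le C\|G_{SS}(z)\|^r,\qquad1\le r\le4 .
\end{equation}
So $T=\eta\,\Im\tr G(z)$ is regular. By \eqref{local}, $T(\bbW^t)=(1+o(1))n\eta\,\Im m(z)$ with overwhelming probability. By (c), $T(H)\ge n\eta\,\Im m(z)/2$ with overwhelming probability for every hybrid.

Let $\widehat G$ now be the resolvent of $H$ with the rows and columns in $S$ removed, and put $D=(\eta\,\Im\widehat G(z))^{1/2}$. Then $\|D\|\le1$, and by interlacing $\tr D^2\ge cn\eta$ with overwhelming probability. Let $v_i,v_j$ be the $i$th and $j$th columns of $b_nH$ without their coordinates in $S$. Let $\Pi$ be the projection onto the orthogonal complement of $Dv_j$, or the identity if $i=j$. Condition on $\widehat G$ and $\Pi$, which are independent of $v_i$.

The laws of $X$ and $X^0$ both dominate $\alpha/2$. So, apart from its Gaussian part, each coordinate of $v_i$ can be generated by drawing from $\alpha$ with probability $1/2$ and from another law otherwise. By Chernoff's bound, the columns of $\Pi D$ indexed by the draws from $\alpha$ have total squared norm at least $cn\eta$, except with probability $e^{-cn\eta}$. Condition on everything but the values of these draws. Then $\|\Pi Dv_i\|$ is a convex $1$-Lipschitz function of independent bounded variables, and its second moment is at least $cn\eta$. Such a function has sub-Gaussian deviations from its median, with a constant depending only on $R$ \cite{T}. So $\|\Pi Dv_i\|^2\ge cn\eta$ with overwhelming probability. The same holds with $i$ and $j$ exchanged.

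It follows that the Gram matrix of $(Dv_k)_{k\in S}$ is at least $cn\eta I$. Since $\Im\widehat G(x+i\eta')\ge(\eta'/\eta)\Im\widehat G(z)$,
$$b_n^{-2}\big(v_k^{\mathsf T}\,\Im\widehat G(x+i\eta')\,v_{k'}\big)_{k,k'\in S}\ge cn^{1-\delta}b_n^{-2}I\ge n^{-2\delta}I .$$
By Schur's formula, the left side is a lower bound for $-\Im\big(G_{SS}(x+i\eta')^{-1}\big)$, whatever the value of $y$. This proves \eqref{block}.

By \eqref{cauchy}, \eqref{block}, \eqref{ward} and Minkowski's inequality for high moments, the statistics $Z_n(x,h)$ and $nh^2f'_{n,h}(x)$ are regular. Now (i) and (ii) follow from \eqref{couple}, (b) and (a).

For (iii), restrict the spectral integral of $Z$ to frequencies in $[\pi,3\pi]$. This shows that the covariance matrix of $Z(1),\dots,Z(L)$ is at least $cI$. So this vector lies in a given cube of bounded side with probability at most $e^{-c'L}$, where $c'>0$ depends only on the side. Take $L=\lfloor\log^2n\rfloor$. By \eqref{couple}, the hypothesis of (c) holds for $T_k=nh^2f'_{n,h}(x+kh)$ and $b=1$. This gives (iii). \qed

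\step{Proof of Theorem \ref{t4}.}
Write $\overline P(x)=P(|X|>x)$. Suppose first that $x^4\overline P(x)\to0$, and normalize $EX^2=1$. We use two results of Lee and Yin \cite[Theorems 1.2 and 3.6]{LY}. The first implies that the extreme eigenvalues of $\bbW_n$ are $\pm2+O_p(n^{-2/3})$. The second concerns symmetric matrices with independent centered entries bounded by a negative power of $n$. The diagonal variances are $O(1/n)$, and the off-diagonal entries have variance $1/n$, third moment $O(n^{-3/2})$ and fourth moment $O(n^{-2}\log n)$. It implies that the spectral distribution function is uniformly within $n^{-1+o(1)}$ of $F$, with probability tending to one.

Truncating the $X_{ij}$ at $n^{9/20}$ alters $O_p(n^{1/5})$ entries. Centering and rescaling then move the eigenvalues in $[-3,3]$ by $O(n^{-17/20})$. The second result applies to the new matrix, so $\sup|F^{\bbW_n}-F|=O_p(n^{-4/5})$. For $h=\tau n^{-1/3}$, integration by parts gives
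$$\sup|f'_{n,h}-(K_h*f)'|\le Ch^{-2}\sup|F^{\bbW_n}-F|\to0$$
in probability. Also $(K_h*f)'\le-c$ on $[a,2+h]$, and $f'_{n,h}<0$ beyond the largest eigenvalue. The left edge is symmetric. So with probability tending to one all modes lie in $(-a,a)$. The number of modes on the whole line is nonincreasing in $h$ \cite{S}, and the assertion follows from Theorem \ref{t1}.

Now suppose that $x^4\overline P(x)\not\to0$. Put $\kappa=4$ if $EX^2<\infty$ and $\kappa=3$ otherwise. In both cases there are $x_k\to\infty$ with $x_k^\kappa\overline P(x_k)\ge2c$. Choose $y=y_k\le x_k$ at which $x^5\overline P(x)$ is at least half its supremum over $[0,x_k]$. Then $y\to\infty$, $y^\kappa\overline P(y)\ge c$, and
$$\overline P(x)\le2(y/x)^5\,\overline P(y),\qquad x\le y .$$
Take $n=\lfloor d\,\overline P(y)^{-1/2}\rfloor$ with a small constant $d>0$. For large $k$ we have $nl(y)\le y^2/100$ and $b_n\le y$.

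The expected number of off-diagonal entries larger than $y'=yn^{-1/20}$ in modulus is $O(n^{1/4})$. A symmetric matrix with independent centered entries, bounded by $2y'$ and of variance at most $l(y)$, has norm at most $4\sqrt{nl(y)}+Cy'\sqrt{\log n}$ with probability tending to one \cite{BvH}. Also $\max|X_{ii}|=o_p(\sqrt n)$. So with probability tending to one, $b_n\bbW_n$ is the sum of a matrix of rank at most $n^{0.3}$ and a matrix of norm at most $y/2$. At most $n^{0.3}$ eigenvalues of $\bbW_n$ then exceed $y/(2b_n)$.

With probability bounded away from zero, some off-diagonal $X_{ij}$ also exceeds $y$ in modulus. The largest eigenvalue then exceeds $0.9y/b_n$, so two consecutive eigenvalues are at least $cn^{-0.3}$ apart. For $h=n^{-0.31}$, the estimator is at least $K(0)/(nh)$ at both of them and is exponentially small at their midpoint. Hence $h^*_{n,1}\ge n^{-0.31}$ with probability bounded away from zero along a subsequence, and $n^{1/3}h^*_{n,1}$ is not tight. \qed

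\begin{thebibliography}{99}

\bibitem{A} A. Aggarwal, Bulk universality for generalized Wigner matrices with few moments, \emph{Probab. Theory Related Fields} 173 (2019).

\bibitem{ALY} A. Aggarwal, P. Lopatto and H.-T. Yau, GOE statistics for L\'evy matrices, \emph{J. Eur. Math. Soc.} 23 (2021).

\bibitem{An} S. Angenent, The zero set of a solution of a parabolic equation, \emph{J. Reine Angew. Math.} 390 (1988).

\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{BvH} A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, \emph{Ann. Probab.} 44 (2016).

\bibitem{BM} F. Benaych-Georges and A. Maltsev, Fluctuations of linear statistics of half-heavy-tailed random matrices, \emph{Stochastic Process. Appl.} 126 (2016).

\bibitem{B} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).

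\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin, Bulk universality for generalized Wigner matrices, \emph{Probab. Theory Related Fields} 154 (2012).

\bibitem{FHS} R. Froese, D. Hasler and W. Spitzer, Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem, \emph{Comm. Math. Phys.} 269 (2007).

\bibitem{GRS} B. Geshkovski, P. Rigollet and Y. Sun, On the number of modes of Gaussian kernel density estimators, arXiv:2412.09080.

\bibitem{HY} P. Hall and M. York, On the calibration of Silverman's test for multimodality, \emph{Statist. Sinica} 11 (2001).

\bibitem{HK} Y. He and A. Knowles, Mesoscopic eigenvalue statistics of Wigner matrices, \emph{Ann. Appl. Probab.} 27 (2017).

\bibitem{HL} J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, \emph{Probab. Theory Related Fields} 175 (2019).

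\bibitem{KY} A. Knowles and J. Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017).

\bibitem{LY} J. O. Lee and J. Yin, A necessary and sufficient condition for edge universality of Wigner matrices, \emph{Duke Math. J.} 163 (2014).

\bibitem{LS} A. Lodhia and N. J. Simm, Mesoscopic linear statistics of Wigner matrices, arXiv:1503.03533.

\bibitem{MMF} E. Mammen, J. S. Marron and N. I. Fisher, Some asymptotics for multimodality tests based on kernel density estimates, \emph{Probab. Theory Related Fields} 91 (1992).

\bibitem{S} B. W. Silverman, Using kernel density estimates to investigate multimodality, \emph{J. Roy. Statist. Soc. Ser. B} 43 (1981).

\bibitem{T} M. Talagrand, A new look at independence, \emph{Ann. Probab.} 24 (1996).

\bibitem{TV} T. Tao and V. Vu, Random matrices: universality of local eigenvalue statistics, \emph{Acta Math.} 206 (2011).

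\bibitem{Z} W. Zhou, New estimators of spectral distributions of Wigner matrices, arXiv:1107.2714.

\end{thebibliography}

\end{document}
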